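# Noise-hedged GRPO: The Exact Worst-Case Cost of Prompt-Dependent Flip Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected GRPO models a verifier by flip rates $\rho^+(q),\rho^-(q)$ that may depend on the prompt, but it trains with one global estimate of them. We determine how much accuracy this can cost and how much a better algorithm can recover. Suppose that $1-\rho^+(q)-\rho^-(q)$ is only known to lie in $[\tau_0,\tau_1]$, and put $\kappa=\tau_1/\tau_0$. Let OPT be the best true accuracy in a compact policy class closed under mixtures.

At the population level, globally corrected Dr.GRPO can multiply the best error by $\kappa$. If the false-positive rates are known, dividing advantages by a shifted mean reward instead gives accuracy at least

$$\mathrm{OPT}-(1-1/\kappa)\,\mathrm{OPT}\,(1-\mathrm{OPT})$$

at every unregularized fixed point, so the error at most doubles. This guarantee is optimal at every value of OPT among all learners that stay in the class and verify each rollout once. It remains optimal if they also receive exact global calibration and a fixed number of gold-labeled prompts. We find the optimal guarantee for unknown false-positive rates as well. Its largest loss is $(1-1/\kappa)/4$, whereas every advantage computed from a group's verdicts alone has fixed points whose loss tends to 1 as $\kappa\to\infty$ with $\tau_1=1$.

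## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model against an automatic judge of correctness. Such judges accept some wrong answers and reject some right ones. How often they do so depends on the prompt: a parser that handles integers perfectly may reject most correct symbolic answers.

El Mansouri et al. (2025) describe these errors by a Bernoulli channel. A policy $\pi$ that solves prompt $q$ with probability $p_\pi(q)$ receives the mean reward

$$\mu_\pi(q)=\rho^+(q)+\tau(q)\,p_\pi(q),\qquad \tau(q)=1-\rho^+(q)-\rho^-(q).\tag{1}$$

Dividing centered rewards by $\tau(q)$ restores the clean gradient. Their algorithm estimates a single pair of rates for all prompts, and they leave prompt-dependent estimation open.

The difference matters when prompts compete for model capacity or for a KL budget. A prompt with a low reward may be unsolved, or it may be solved and poorly verified. The two cases call for different allocations, and global calibration does not distinguish them.

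We compute **the exact worst-case cost of this ambiguity** and **the normalizer that attains it**. Assume $\tau(q)\in[\tau_0,\tau_1]$, and write $\kappa=\tau_1/\tau_0$ and $\delta=1-1/\kappa$. With known false-positive rates, the optimal replacement for GRPO's standard deviation is

$$M(q)=\tau_0+(\kappa-1)\bigl(\mu_\pi(q)-\rho^+(q)\bigr).\tag{2}$$

This normalizer favors prompts with low rewards. Some of the difficulty bias that Dr.GRPO removes is therefore useful as protection against noise.

**Contributions.** Our guarantees concern population fixed points. Regret is the loss in true accuracy relative to the best policy in the class, whose accuracy is $a$.

- **Exact limits.** Globally corrected Dr.GRPO has worst-case regret $\delta\min\{a,\kappa(1-a)\}$. No learner that stays in the class and verifies each rollout once can guarantee less than $\delta a(1-a)$ (Theorems 4.1 and 4.3).
- **An optimal normalizer.** With known false-positive rates, (2) attains $\delta a(1-a)$ for all $a$ at once. Among functions of the mean reward, its form is forced on the low-reward range. Groups of size $O(\sqrt\kappa)$ approach its guarantee to any fixed precision, and this order is necessary for advantage rules with nonnegative weights (Theorems 5.1–5.3).
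- **A separation for unknown false positives.** A normalizer that also uses each prompt's reward range is optimal and has regret at most $\delta/4$. For $\tau_1=1$, we compute the strictly larger optimum among functions of the mean reward alone (Theorems 4.4 and 5.4).
- **The cost of calibration.** For mixtures of $N$ policies and $m$ gold-labeled prompts, the minimax regret in the same learning model is $\Theta(\delta\min\{1,\sqrt{\log N/m}\})$ (Proposition 5.5).

> **Note.** Appendix A contains the proof of every result.

## 2. Background

**Group-relative updates.** GRPO (Shao et al., 2024) samples $G$ responses to a prompt, centers their rewards, and divides by their standard deviation. Dr.GRPO (Liu et al., 2025) omits the division. Davis and Recht (2025) show that such updates ascend a transform of the success probability, and that rejection sampling corresponds to the logarithm. MaxRL (Tajwar et al., 2026) targets the logarithm by dividing by the mean reward.

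**Noise correction.** El Mansouri et al. (2025) and Cai et al. (2025) adapt the unbiased correction of Natarajan et al. (2013) to RLVR. The first paper also introduces a general normalizer $M_k(q)$, which is the object we optimize. Rad et al. (2026) show in a bandit model that noise with $\tau>0$ changes the speed of learning but not its limit. The losses studied here arise when a constraint couples the prompts.

**Relation to earlier work.** By (1), each prompt reports its utility up to an unknown positive affine map. This is the setting of Nash (1950) bargaining, which Navon et al. (2022) apply to tasks with incomparable gradient scales.

As $\kappa\to\infty$, our guarantee becomes $\mathrm{OPT}^2$. That limiting inequality follows from proportional fairness (Kelly, 1997) and is close to the average fair share property of Aziz et al. (2019). We do not claim it as new. Shifted logarithms appear in Fain et al. (2018), where they handle indivisible goods.

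Measuring welfare lost to missing utility information follows the distortion literature (Procaccia and Rosenschein, 2006; Kahng and Kehne, 2022; Gölz et al., 2025), which works with rankings or comparisons. Kallus and Zhou (2018) study minimax policy learning under bounded unknown weights caused by confounding. To our knowledge, the sharp curves for finite $\kappa$, the shift that attains them, and the separation for false positives are new.

## 3. Preliminaries on Weighted Updates

An *instance* consists of a distribution on finitely many prompts, a true reward $r^*(q,o)\in\{0,1\}$, flip rates, and a policy class $\Pi$. The verdict $\tilde r$ on a rollout flips a true 0 with probability $\rho^+(q)$ and a true 1 with probability $\rho^-(q)$, independently across rollouts. Throughout, $0<\tau_0<\tau_1\le1$ are known and

$$\tau(q)\in[\tau_0,\tau_1],\qquad \kappa=\tau_1/\tau_0,\qquad h=1/\kappa,\qquad \delta=1-h.$$

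The true accuracy is $J(\pi)=\mathbb E_q\,p_\pi(q)$. We put $\mathrm{OPT}=\sup_{\Pi}J$ and call $\mathrm{OPT}-J(\pi)$ the *regret* of $\pi$. Let $K(\pi)=\mathbb E_q\mathrm{KL}(\pi(\cdot|q)\,\|\,\pi_{\rm ref}(\cdot|q))$.

**Definition 3.1 (Weights and fixed points).** A *weight rule* assigns a function $w_q(\mu)$ to each prompt. A normalizer $M$ corresponds to the weight $1/M$. The rule is *mean-based* if the function is the same for all prompts. Its surrogate at $\hat\pi$ is

$$L_{\hat\pi}(\pi)=\mathbb E_q\Bigl[w_q\bigl(\mu_{\hat\pi}(q)\bigr)\bigl(\mu_\pi(q)-\mu_{\hat\pi}(q)\bigr)\Bigr].$$

A policy $\hat\pi\in\Pi$ is a *fixed point* if it maximizes $L_{\hat\pi}(\pi)-\beta K(\pi)$ over $\Pi$, with a finite value. If $\beta=0$, every policy in $\Pi$ is a *comparator*. If $\beta>0$, the comparators are the policies in $\Pi$ with $K(\pi)\le K(\hat\pi)$.

Every comparator satisfies $L_{\hat\pi}(\pi)\le0$. Statements about regret take $\beta=0$, while statements about comparators allow any $\beta\ge0$.

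The next fact is the observation of Davis and Recht (2025), applied to noisy verdicts.

**Proposition 3.2 (Advantages give weights).** Suppose the advantages $A_1,\dots,A_G$ are fixed functions of the $G$ verdicts. Then

$$\mathbb E\Bigl[\frac1G\sum_iA_i\nabla_\theta\log\pi_\theta(o_i|q)\Bigr]=w(\mu_{\pi_\theta}(q))\,\nabla_\theta\mu_{\pi_\theta}(q)$$

for a polynomial $w$ of degree at most $G-1$.

Thus GRPO, Dr.GRPO, and both versions of Algorithm 1 of El Mansouri et al. are mean-based. Globally corrected Dr.GRPO has a positive constant weight.

**Proposition 3.3 (Existence).** Let $\Pi$ be closed under mixtures, and let each $w_q$ be continuous with antiderivative $\Phi_q$. Every maximizer of $\mathbb E_q\Phi_q(\mu_\pi(q))-\beta K(\pi)$ with a finite value is a fixed point. In particular, a fixed point exists if $\beta=0$ and $\{p_\pi:\pi\in\Pi\}$ is compact.

If $\tau(q)$ is constant, Dr.GRPO's surrogate is a positive multiple of $J(\pi)-J(\hat\pi)$, so its regret is zero. We now let $\tau(q)$ vary.

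## 4. GRPO under Prompt-Dependent Noise

For $a\in[0,1]$, let $s(a)$ be the point of $[1-\kappa(1-a),\,a]$ closest to $1/2$. Our results involve three curves:

$$R_0(a)=\delta\min\{a,\kappa(1-a)\},\qquad R_1(a)=\delta a(1-a),\qquad R_2(a)=\delta s(a)(1-s(a)).$$

**Theorem 4.1 (Cost of global correction).** For a positive constant weight, every fixed point $\hat\pi$ and comparator $\pi$ satisfy

$$J(\pi)-J(\hat\pi)\le R_0(J(\pi)).$$

For every $a\in(0,1)$ and $\varepsilon>0$, there is a two-prompt instance with $\rho^+\equiv0$ and $\mathrm{OPT}=a$ whose unique fixed point has regret at least $R_0(a)-\varepsilon$. Its class consists of the mixtures of two policies.

For $a\ge\kappa/(\kappa+1)$, the worst error is therefore $\kappa(1-a)$. A more accurate global estimate does not help, because it only rescales the surrogate.

**A limit for all learners.** We next allow much more information than a training run has.

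**Definition 4.2 (Learner).** A learner knows the prompt distribution, the class $\Pi$, and $\mu_\pi(q)$ for every $\pi\in\Pi$ and every $q$. It also knows the exact distribution of $(\rho^+(q),\rho^-(q))$ over prompts. It may adaptively:

- draw up to $U$ rollouts from policies in $\Pi$, seeing each response and one verdict on it;
- *audit* up to $m$ prompts, learning $r^*(q,\cdot)$ and $\rho^\pm(q)$ on each.

It may be randomized, and it outputs a policy in $\Pi$.

**Theorem 4.3 (Lower bound).** Fix $a,\varepsilon\in(0,1)$, finite budgets $m,U$, and a learner. There are instances with $|\mathrm{OPT}-a|\le\varepsilon$ such that, respectively:

1. $\rho^+\equiv0$ and the expected regret is at least $R_1(a)-\varepsilon$;
2. the expected regret is at least $R_2(a)-\varepsilon$.

Each has $O((m+1)/\varepsilon)$ prompts, and its class consists of the mixtures of finitely many policies.

In the first instance, a policy can attempt a fraction $a$ of the prompts. On a hidden fraction $a$, an attempt always succeeds but is accepted with probability $\tau_0$. Elsewhere it succeeds with probability $h$, and a success is accepted with probability $\tau_1$. The observed acceptance rates are identical.

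**Unknown false positives.** Mean-based rules face a higher barrier.

**Theorem 4.4 (Exact limit of mean-based rules).** Let $\tau_1=1$, and put

$$R_{\rm mb}=\begin{cases}\dfrac{\delta}{4(1-\delta)},&\delta\le1/2,\\[1ex] \delta^2,&\delta\ge1/2.\end{cases}$$

There is an instance with $\rho^-\equiv0$ in which one policy is a fixed point of every mean-based rule and has regret $R_{\rm mb}$. Conversely, on every instance, all fixed points of $w(\mu)=\min\{\kappa,1+R_{\rm mb}/\mu\}$ have regret at most $R_{\rm mb}$.

**Unrestricted policies.** A KL penalty alone couples the prompts enough to produce such losses. They therefore also occur in the setting analyzed by El Mansouri et al.

**Proposition 4.5 (Loss at matched KL).** Fix $a,\varepsilon\in(0,1)$ and a positive mean-based rule. For every sufficiently small $\beta>0$, there is a two-prompt instance with $\rho^+\equiv0$, with $\Pi$ the set of all policies, and with a reference policy such that

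$$J(\hat\pi)\le a-R_1(a),\qquad J(\pi)\ge a-\varepsilon$$

for some fixed point $\hat\pi$ and comparator $\pi$. For a constant weight, the first bound can be replaced by $a-R_0(a)+\varepsilon$.

It remains to see whether $R_1$ and $R_2$ can be attained without knowing OPT.

## 5. Noise Hedging

### 5.1 The optimal normalizer

Assume first that $\rho^+(q)$ is known. This covers checkers that never accept wrong answers. Under the channel model, $\rho^+(q)$ can also be measured on deliberately wrong responses, without solving the prompt.

The normalizer (2) interpolates between two cases. If $\mu=\rho^+$, the prompt is unsolved and may hide a large gain, so we divide by $\tau_0$. If $\mu=\rho^++\tau_0$, the prompt is already solved under the weakest verifier, so we divide by $\tau_1$.

Put $\lambda_s=\kappa(h+\delta s)^2$, which lies in $[1/\kappa,\kappa]$ for $s\in[0,1]$.

**Theorem 5.1 (Optimal guarantee).** Use the normalizer (2). For any two policies $\hat\pi,\pi$, with $a=J(\pi)$,

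$$J(\pi)-J(\hat\pi)\le\delta a(1-a)+\lambda_aL_{\hat\pi}(\pi).\tag{3}$$

Hence a fixed point is within $R_1(J(\pi))$ of each comparator $\pi$. For $\beta=0$,

$$J(\hat\pi)\ge\mathrm{OPT}-\delta\,\mathrm{OPT}(1-\mathrm{OPT}).\tag{4}$$

On a compact class closed under mixtures, a learner can compute such a fixed point without audits, by Proposition 3.3. Theorem 4.3 then shows that (4) is optimal at every value of OPT. In terms of error, it reads

$$1-J(\hat\pi)\le(1+\delta\,\mathrm{OPT})(1-\mathrm{OPT})\le2(1-\mathrm{OPT}).$$

The multiplier in (3) depends only on $\pi$. The inequality can therefore also be averaged over the iterates of a run that does not reach a fixed point.

> Up to a positive factor and an additive constant, the objective behind (2) is
> $$\mathbb E_q\log\Bigl(\mu_\pi(q)-\rho^+(q)+\frac{\tau_0^2}{\tau_1-\tau_0}\Bigr).$$
> The update tends to corrected Dr.GRPO as $\kappa\to1$. After rescaling, it tends to the gradient of $\mathbb E_q\log p_\pi(q)$ as $\kappa\to\infty$.

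**Theorem 5.2 (Uniqueness).** Suppose a positive mean-based weight $w$ satisfies (4) at every fixed point of every instance with $\rho^+\equiv0$. Then $w(\mu)\,(\tau_0+(\kappa-1)\mu)$ is constant on $(0,\tau_0)$.

No regularity of $w$ is assumed. In particular, neither a constant weight nor standard-deviation normalization attains the curve.

### 5.2 Finite groups

By Proposition 3.2, a fixed group size requires a polynomial weight. Let $T_G$ be the Chebyshev polynomial of degree $G\ge2$. For $\eta\ge0$, define

$$c=\frac{\tau_0}{\kappa-1}+\eta\tau_0,\qquad e_G=\frac{2}{1+T_G(1+2c/\tau_1)},$$

$$w_G(\mu)=\frac{1-\frac{e_G}{2}\bigl(1+T_G(1-2\nu/\tau_1)\bigr)}{(\kappa-1)(\nu+c)},\qquad \nu=\mu-\rho^+(q).\tag{5}$$

The numerator vanishes at $\nu=-c$, so $w_G$ is a polynomial of degree $G-1$.

**Algorithm 1: Noise-hedged GRPO**

*Input:* $\tau_0,\tau_1$, false-positive rates, group size $G$, offset $\eta$, and KL coefficient $\beta$.

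For each training prompt $q$:

1. Expand (5) as $\sum_{j=0}^{G-1}b_j\mu^j$.
2. Sample $G$ responses and their verdicts. Put $S_i=\sum_{j\ne i}\tilde r_j$.
3. Set
$$A_i=\Bigl(\tilde r_i-\frac{S_i}{G-1}\Bigr)\sum_{j=0}^{G-1}b_j\binom{S_i}{j}\Big/\binom{G-1}{j}.$$
4. Take a KL-regularized policy-gradient step with these advantages.

**Theorem 5.3 (Group size).** Algorithm 1 has weight $w_G$. Its fixed points and their comparators satisfy

$$J(\pi)-J(\hat\pi)\le R_1(J(\pi))+(\eta+e_G)J(\pi).$$

If $\eta\in(0,1]$ and $G\ge\sqrt{\kappa/\eta}\,\ln(4/\eta)$, then $e_G\le\eta$.

Conversely, take any rule as in Proposition 3.2 with $w\ge0$ and $G^2<\kappa$. On some instance with $\rho^+\equiv0$, it has a fixed point with regret at least $1-2G^2/\kappa$.

For example, $\kappa=2$, $G=5$ and $\eta=0$ give $e_G=2/363$. Five rollouts then come within 0.56 percentage points of the optimal guarantee.

### 5.3 Unknown flip rates

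When $\rho^+(q)$ is also unknown, the rewards attainable within $\Pi$ can stand in for it. Put

$$\underline\mu(q)=\inf_{\pi\in\Pi}\mu_\pi(q),\qquad D(q)=\sup_{\pi\in\Pi}\mu_\pi(q)-\underline\mu(q),$$

$$M(q)=\tau_0+(\tau_1-\tau_0)\frac{\mu_{\hat\pi}(q)-\underline\mu(q)}{\min\{D(q),\tau_0\}},\tag{6}$$

with $M(q)=\tau_0$ if $D(q)=0$.

**Theorem 5.4 (Both rates unknown).** Use the normalizer (6). For all $\hat\pi,\pi\in\Pi$, with $a=J(\pi)$,

$$J(\pi)-J(\hat\pi)\le R_2(a)+\lambda_{s(a)}L_{\hat\pi}(\pi).$$

Hence every fixed point has regret at most $R_2(\mathrm{OPT})\le\delta/4$.

This matches the second part of Theorem 4.3. It avoids the barrier of Theorem 4.4 by using the rewards of policies other than the current one.

Finally, we ask how many gold labels remove the remaining loss. Proposition 5.6 of El Mansouri et al. calibrates global rates with a sample size independent of the policy class. With prompt-dependent rates, the size of the class enters.

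**Proposition 5.5 (Calibration complexity).** Consider learners with $m\ge1$ audits and any finite rollout budget, on classes consisting of the mixtures of at most $N\ge2$ policies. Their minimax expected regret $\mathcal R$ satisfies

$$\frac{\delta}{24}\min\Bigl\{1,\sqrt{\frac{\lfloor\log_2N\rfloor}{m}}\Bigr\}\le\mathcal R\le\delta\min\Bigl\{\frac14,\sqrt{\frac{\ln N}{2m}}\Bigr\}.$$

The lower bound holds with $\rho^+\equiv0$.

## 6. Numerical Comparison

Table 1 evaluates the sharp bounds for $\tau_1=1$. Its entries are values of the formulas, not training results.

**Table 1.** Worst-case performance, in percent.

| | $\kappa=1.25$ | $\kappa=2$ | $\kappa=5$ | $\kappa\to\infty$ |
|---|---:|---:|---:|---:|
| **Largest regret** | | | | |
| Globally corrected Dr.GRPO | 11.1 | 33.3 | 66.7 | 100 |
| Best mean-based rule, $\rho^+$ unknown | 6.25 | 25 | 64 | 100 |
| Best learner | 5 | 12.5 | 20 | 25 |
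| **Guaranteed accuracy when OPT is 90%** | | | | |
| Globally corrected Dr.GRPO | 87.5 | 80 | 50 | 0 |
| Normalizer (6), $\rho^+$ unknown | 87.8 | 82 | 70 | 65 |
| Normalizer (2), $\rho^+$ known | 88.2 | 85.5 | 82.8 | 81 |

## 7. Limitations and Future Work

**Scope.** Flips are independent of the response, given the prompt and the response's correctness. Theorem 4.3 and Proposition 5.5 assume one verdict per sampled response and an output within the class. Independent repeated verdicts on one response would distinguish the prompts in our construction. Theorems 4.4 and 5.2, Proposition 4.5 and the converse in Theorem 5.3 concern a rule's worst fixed point, which need not be reached from every initialization.

**Open questions.** Hedging is optimal in the worst case, but it can lose accuracy when the rates happen to be constant. We do not bound the sampling variance of Algorithm 1 or prove convergence for neural policies. The normalizer (6) needs each prompt's reward range, and estimating that range cheaply is open.

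## 8. Conclusion

When prompts compete and each rollout is verified once, unknown prompt-dependent flip rates have an unavoidable worst-case cost in accuracy. For compact classes closed under mixtures, that cost is $R_1(\mathrm{OPT})$ with known false-positive rates and $R_2(\mathrm{OPT})$ without them. Global correction of Dr.GRPO can lose considerably more. At the population level, a change of normalizer attains both limits.

## Impact Statement

These theoretical results show that a verifier's average error rates do not certify the accuracy of a policy trained against it.

## A. Proofs

At a fixed prompt, write $p=p_{\hat\pi}(q)$, $p'=p_\pi(q)$ and $\tau=\tau(q)$. For any constant $\lambda$, equation (1) gives

$$J(\pi)-J(\hat\pi)-\lambda L_{\hat\pi}(\pi)=\mathbb E_q[(p'-p)(1-\omega)],\qquad \omega=\lambda\tau\,w_q(\mu_{\hat\pi}(q)).\tag{7}$$

We bound the integrand with the following identity, valid for $b>0$:

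$$(x'-x)(1-\omega)=\Bigl(1-\frac{x'}b\Bigr)x(\omega-1)+\frac{x'}b\,(b-x)(1-\omega).\tag{8}$$

A *two-prompt example* has $\tau=\tau_0$ on its first prompt and $\tau=\tau_1$ on its second. Each prompt has one correct and one incorrect response, so a policy is a pair of success probabilities. Unless stated otherwise, $\rho^+\equiv0$ and $\Pi$ is the segment between two policies $\hat\pi$ and $\pi$. For $\beta=0$, the policy $\hat\pi$ is then a fixed point exactly when $L_{\hat\pi}(\pi)\le0$.

**Proof of Proposition 3.2.** Write $A_i=u_i+v_i\tilde r_i$, where $u_i,v_i$ depend only on the other verdicts. They are independent of $(o_i,\tilde r_i)$. The score has mean zero, and its product with $\tilde r_i$ has mean $\nabla\mu$. So the $i$th term has expectation $\mathbb E[v_i]\nabla\mu$. Since $v_i$ is a function of $G-1$ independent Bernoulli$(\mu)$ variables, its mean is a polynomial of degree at most $G-1$. ∎

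**Proof of Proposition 3.3.** Let $F(\pi)=\mathbb E_q\Phi_q(\mu_\pi(q))$, let $\hat\pi$ be a maximizer, and put $\pi_t=(1-t)\hat\pi+t\pi$. Optimality and convexity of $K$ give

$$\frac{F(\pi_t)-F(\hat\pi)}t\le\beta\bigl(K(\pi)-K(\hat\pi)\bigr).$$

As $t\downarrow0$, the left side tends to $L_{\hat\pi}(\pi)$. The last claim follows from continuity of $F$ in $p_\pi$. ∎

**Proof of Theorem 4.1.** Put $g_+=\mathbb E(p'-p)_+$ and $g_-=\mathbb E(p-p')_+$. Then $g_+\le J(\pi)$ and $g_-\le1-J(\pi)$. The inequality $L_{\hat\pi}(\pi)\le0$ implies $\tau_0g_+\le\tau_1g_-$. Hence

$$g_+-g_-\le\min\{\delta g_+,(\kappa-1)g_-\}\le R_0(J(\pi)).$$

For tightness, let $g=\min\{a,\kappa(1-a)\}$. We may assume $\varepsilon<\delta g$. Take the two-prompt example with masses $(a,1-a)$ and

$$\pi=(1,0),\qquad \hat\pi=\Bigl(1-\frac{g-\varepsilon}a,\ \frac{hg}{1-a}\Bigr).$$

The average noisy reward of $\hat\pi$ exceeds that of $\pi$ by $\tau_0\varepsilon$, so $\hat\pi$ is the unique fixed point. Its accuracy is $a-\delta g+\varepsilon$, and $\mathrm{OPT}=a$. ∎

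**Proof of Theorem 4.3.**

*Step 1: Two types of prompt.* Fix $p_0\in[0,\delta]$. Each prompt has two pools of responses, called low and high. Each pool is a copy of $[0,1)$ sampled uniformly. A prompt has one of the following types.

| Type | $\rho^+$ | $\tau$ | Low-pool accuracy | High-pool accuracy |
|---|---|---|---|---|
| Weak | $\tau_1p_0$ | $\tau_0$ | $0$ | $1$ |
| Strong | $0$ | $\tau_1$ | $p_0$ | $p_0+h$ |

Both types are valid because $p_0+h\le1$ and $\tau_1p_0+\tau_0\le1$. For both, the noisy means of the two pools are $\tau_1p_0$ and $\tau_1p_0+\tau_0$.

To realize a pool of accuracy $x$, divide it into $\Lambda$ equal cells and regard each cell as a circle. In each cell, the correct responses form an independently and uniformly rotated arc of relative length $x$. The pool's accuracy is exactly $x$ for every choice of arcs.

*Step 2: Rollouts do not reveal types.* Suppose there are $n$ prompts, whose types follow any prior. Give the learner in advance $U$ sampled responses, with verdicts, from every pool. This lets it simulate its rollouts from any policy that mixes the pools.

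Let $\mathcal E$ be the event that no two of these responses share a cell. It is independent of the types, and $\Pr(\mathcal E^c)\le nU^2/\Lambda$. On $\mathcal E$, given the responses and types, the verdicts are independent Bernoulli variables whose means do not depend on the types.

Given the samples and types, the arcs of different prompts are independent. Their law on a prompt depends only on that prompt's type and samples. Thus, conditionally on $\mathcal E$, the learner can be simulated by one that sees no rollouts and learns only the types of the audited prompts.

*Step 3: The policy class.* Fix $s\in(0,1)$ and put $k=\lfloor sn\rfloor$. Take $n$ equally likely prompts, of which a uniformly random $k$-subset $H$ is weak. A policy uses the high pool on prompt $q$ with probability $t_q$, where

$$t\in[0,1]^n,\qquad \sum_qt_q=k.$$

This class is the convex hull of its finitely many $0/1$ points. The noisy means and the distribution of flip rates do not depend on $H$. Moreover,

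$$J(t)=\Bigl(1-\frac kn\Bigr)p_0+\frac{hk}n+\frac\delta n\sum_{q\in H}t_q,\qquad \mathrm{OPT}=\Bigl(1-\frac kn\Bigr)p_0+\frac kn.$$

Condition on $\mathcal E$ and on the learner's observations. Each unaudited prompt is weak with probability at most $k/(n-m)$. Therefore

$$\mathbb E\Bigl[\sum_{q\in H}t_q\Bigm|\mathcal E\Bigr]\le m+\frac{k^2}{n-m}.$$

For $n\ge2m$, we have $n/(n-m)\le1+2m/n$. The conditional expected regret is then at least

$$\delta\Bigl(\frac kn-\frac mn-\frac{k^2}{n(n-m)}\Bigr)\ge\delta s(1-s)-\frac{3m+1}n.$$

Choose $n=\lceil2(3m+1)/\varepsilon\rceil$, and then $\Lambda$ so that $\Pr(\mathcal E^c)\le\varepsilon/2$. Regret is nonnegative, so some fixed choice of $H$ and arcs gives expected regret at least $\delta s(1-s)-\varepsilon$. Its OPT is within $1/n$ of $s+(1-s)p_0$.

*Step 4: The parameters.* For part 1, take $s=a$ and $p_0=0$. For part 2, take $s=s(a)$ and $p_0=(a-s)/(1-s)$. The constraints $1-\kappa(1-a)\le s\le a$ say exactly that $0\le p_0\le\delta$. ∎

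**Proof of Theorem 4.4.** Here $\tau_0=h$. Write $R=R_{\rm mb}$ and $u=\max\{1/2,\delta\}$. Take two prompts of masses $(u,1-u)$. The first has $(\rho^+,\rho^-)=(\delta,0)$, and the second is noiseless. Let $\Pi$ be the segment between

$$\hat\pi=\Bigl(\frac{u-\delta}h,\ u\Bigr)\quad\text{and}\quad\pi=(1,0).$$

Both noisy means of $\hat\pi$ equal $u$, so

$$L_{\hat\pi}(\pi)=w(u)\,[u(1-u)-(1-u)u]=0$$

for every $w$. The regret is $u(1-u)(1/h-1)=R$.

For the converse, use (7) with $\lambda=1$, and write $\mu=\mu_{\hat\pi}(q)$. If $p>0$, then $\mu\ge\tau p>0$ and

$$p(\omega-1)\le p(\tau-1)+R\tau p/\mu\le R.$$

The bound $p(\omega-1)\le R$ is trivial if $p=0$.

Next put $v=1-p$. If $w(\mu)=\kappa$, then $\omega\ge1$ and $v(1-\omega)\le0$. Otherwise $0<\mu\le1-\tau v$. Since

$$v(1-\tau)(1-\tau v)\le\delta\max_{0\le y\le1}y(1-hy)=R,$$

we obtain

$$v(1-\omega)\le v(1-\tau)-\frac{R\tau v}{1-\tau v}\le R.$$

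By (8) with $b=1$, the integrand in (7) is at most $R$. ∎

**Proof of Proposition 4.5.** Consider a two-prompt example in which $\hat\pi$ has full support and $L_{\hat\pi}(\pi)<0$. Enlarge $\Pi$ to all policies, and define

$$\pi_{\rm ref}(o|q)\propto\hat\pi(o|q)\exp\bigl(-w(\mu_{\hat\pi}(q))\,\tau(q)\,r^*(q,o)/\beta\bigr).$$

For every policy $\pi'$, expanding the logarithms gives

$$K(\pi')-K(\hat\pi)=\mathbb E_q\mathrm{KL}(\pi'\|\hat\pi)+L_{\hat\pi}(\pi')/\beta.$$

Thus $\hat\pi$ uniquely maximizes $L_{\hat\pi}-\beta K$. Also, $K(\pi)<K(\hat\pi)$ for all sufficiently small $\beta$.

Apply this with masses $(a,1-a)$, $\hat\pi=(a,ha)$ and $\pi=(1-\varepsilon,0)$. Both noisy means of $\hat\pi$ equal $\tau_0a$, so

$$L_{\hat\pi}(\pi)=-w(\tau_0a)\,\tau_0a\varepsilon<0.$$

The two accuracies are $a-R_1(a)$ and $a(1-\varepsilon)$.

For a constant weight, start from the example of Theorem 4.1 with $\varepsilon/2$. There $L_{\hat\pi}(\pi)<0$, and this persists when $\hat\pi$ is moved slightly to have full support. ∎

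The positive results rest on the following lemma.

**Lemma A.1.** Let $s\in[0,1]$ and $\tau\in[\tau_0,\tau_1]$, and define

$$\omega_s(x)=\frac{\lambda_s\tau}{\tau_0+(\kappa-1)\tau x}\qquad(x\ge0).$$

For $x\in[0,1]$,

$$x(\omega_s(x)-1)\le\delta s^2,\qquad (1-x)(1-\omega_s(x))\le\delta(1-s)^2.\tag{9}$$

Consequently, if $0<b\le1$ and $x,x'\in[0,b]$, then

$$(x'-x)(1-\omega_s(x))\le\delta\Bigl[s^2+(1-2s)\frac{x'}b\Bigr].\tag{10}$$

*Proof.* We have $\omega_s(x)=(h+\delta s)^2/(h\tau_0/\tau+\delta x)$. Since $h\le\tau_0/\tau\le1$,

$$\frac{(h+\delta s)^2}{h+\delta x}\le\omega_s(x)\le\frac{(h+\delta s)^2}{h^2+\delta x}.$$

Using $h+\delta=1$, direct expansion gives

$$\delta s^2-x\Bigl(\frac{(h+\delta s)^2}{h^2+\delta x}-1\Bigr)=\frac{\delta(x-hs)^2}{h^2+\delta x}\ge0,$$

$$\delta(1-s)^2-(1-x)\Bigl(1-\frac{(h+\delta s)^2}{h+\delta x}\Bigr)=\frac{\delta(x-s)^2}{h+\delta x}\ge0.$$

This proves (9). Because $0\le b-x\le1-x$, we also have $(b-x)(1-\omega_s(x))\le\delta(1-s)^2$, whatever the sign of $1-\omega_s(x)$. Substituting in (8) proves (10). ∎

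**Proof of Theorem 5.1.** The normalizer is $M=\tau_0+(\kappa-1)\tau p$. With $\lambda=\lambda_a$, the quantity $\omega$ in (7) is therefore $\omega_a(p)$. Apply (10) with $b=1$ and average over prompts:

$$J(\pi)-J(\hat\pi)-\lambda_aL_{\hat\pi}(\pi)\le\delta[a^2+(1-2a)a]=\delta a(1-a).$$

For (4), use $L_{\hat\pi}(\pi)\le0$ and let $J(\pi)$ tend to OPT. ∎

**Proof of Theorem 5.2.** Put $W(x)=w(\tau_0x)$. Fix $x,y\in(0,1)$, let $r=W(y)/W(x)$, and define $a\in(0,1)$ by

$$a(1-x)=(1-a)ry.$$

Take the two-prompt example with masses $(a,1-a)$, $\hat\pi=(x,hy)$ and $\pi=(1,0)$. The choice of $a$ makes $L_{\hat\pi}(\pi)=0$, so $\hat\pi$ is a fixed point. The function $t\mapsto t-R_1(t)$ is increasing and $\mathrm{OPT}\ge a$. Hence (4) implies

$$a(1-x)-(1-a)hy\le\delta a(1-a).$$

Divide by $a(1-a)$, and use $(1-x)/(1-a)=1-x+ry$ and $y/a=y+(1-x)/r$. This gives

$$F(x,y,r):=1-x+ry-hy-\frac{h(1-x)}r-\delta\le0.$$

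On $r>0$, the function $F$ increases from $-\infty$ to $\infty$ with positive derivative. It has a unique root $r_+(x,y)$, which is smooth in $(x,y)$, and $r_+(x,x)=1$. At $(x,x,1)$,

$$F_r=h+\delta x,\qquad F_y=\delta,\qquad F_x=-\delta.$$

Applying the inequality also with $x$ and $y$ exchanged yields

$$\frac1{r_+(y,x)}\le\frac{W(y)}{W(x)}\le r_+(x,y).$$

By implicit differentiation, both outer expressions equal

$$1-\frac{\delta(y-x)}{h+\delta x}+o(|y-x|)\qquad\text{as }y\to x.$$

So $W$ is differentiable and $W'/W=-\delta/(h+\delta x)$. Therefore $W(x)(h+\delta x)$ is constant. Finally, $\tau_1(h+\delta x)=\tau_0+(\kappa-1)\tau_0x$. ∎

**Proof of Theorem 5.3.**

*The weight.* For $S\sim\mathrm{Bin}(G-1,\mu)$, we have $\mathbb E\binom Sj=\binom{G-1}j\mu^j$. The proof of Proposition 3.2 then shows that Algorithm 1 has weight $w_G$.

*The guarantee.* Put $a=J(\pi)$ and $x=p+\eta\tau_0/\tau\in[p,p+\eta]$. The denominator in (5) equals $\tau_0+(\kappa-1)\tau x$. Since $\nu=\tau p\in[0,\tau_1]$, the numerator lies in $[1-e_G,1]$. With $\lambda=\lambda_a$ in (7), it follows that

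$$(1-e_G)\,\omega_a(x)\le\omega\le\omega_a(x)\le\omega_a(p).$$

By (9), $p(\omega-1)\le\delta a^2$. We also have

$$(1-p)(1-\omega_a(x))\le\delta(1-a)^2+\eta.$$

For $x\le1$, this follows from (9) after writing $1-p=(1-x)+(x-p)$. For $x>1$, it follows from $1-p<\eta$. Therefore

$$(1-p)(1-\omega)\le(1-e_G)(1-p)(1-\omega_a(x))+e_G\le\delta(1-a)^2+\eta+e_G.$$

Substituting both bounds in (8) with $b=1$ and averaging proves the guarantee.

For $y\in[0,1]$,

$$T_G(1+2y)\ge\tfrac12(1+2\sqrt y)^G\ge\tfrac12e^{G\sqrt y}.$$

Since $c/\tau_1\ge\eta/\kappa$ and $T_G$ increases on $[1,\infty)$, we get $e_G\le4e^{-G\sqrt{\eta/\kappa}}$ for $\eta\le1$.

*The converse.* We use Markov's polynomial inequality: a polynomial of degree at most $G$ with values in $[0,B]$ on an interval of length $\ell$ has derivative at most $G^2B/\ell$ in absolute value there.

Let $B$ be the maximum of $\mu w(\mu)$ on $[0,\tau_1]$, attained at $\mu^*$. Markov's inequality gives $w(0)\le G^2B/\tau_1$. Put $z=G^2/\kappa$. Take the two-prompt example with masses $(1-z,z)$, $\hat\pi=(0,\mu^*/\tau_1)$ and $\pi=(1,0)$. Then

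$$L_{\hat\pi}(\pi)=(1-z)\tau_0w(0)-zB\le0,$$

while $J(\pi)=1-z$ and $J(\hat\pi)\le z$. ∎

**Proof of Theorem 5.4.** Let $s=s(a)$, and denote the integrand in (7), with $\lambda=\lambda_s$, by $I$. We show that

$$I\le\begin{cases}\delta\,[s^2+(1-2s)p'],&s\le1/2,\\ \delta\,[(1-s)^2+(2s-1)\kappa(1-p')],&s>1/2.\end{cases}\tag{11}$$

If $D(q)=0$, then $I=0$ and (11) holds. Otherwise let $\underline p$ and $\overline p$ be the infimum and supremum of the success probability at $q$ over $\Pi$. Define

$$\gamma=\frac{\min\{D,\tau_0\}}{\tau_0},\qquad x=\frac{p-\underline p}\gamma,\qquad x'=\frac{p'-\underline p}\gamma,\qquad b_0=\frac{\overline p-\underline p}\gamma=\frac{\max\{D,\tau_0\}}\tau.$$

Then $0<\gamma\le1$, $h\le b_0\le1$ and $x,x'\in[0,b_0]$. The normalizer (6) equals $\tau_0+(\kappa-1)\tau x$, so

$$I=\gamma(x'-x)(1-\omega_s(x)).$$

If $s\le1/2$, apply (10) with $b=1$, and use $\gamma\le1$ and $\gamma x'\le p'$.

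If $s>1/2$, apply (10) with $b=b_0$. Its right side can be written as $\delta[(1-s)^2+(2s-1)(1-x'/b_0)]$. Now use $\gamma\le1$ and

$$\gamma\Bigl(1-\frac{x'}{b_0}\Bigr)=\frac{\overline p-p'}{b_0}\le\kappa(1-p').$$

This proves (11).

If $s<1/2$, then $s=a$. If $s>1/2$, then $\kappa(1-a)=1-s$. In both cases, and also when $s=1/2$, the right side of (11) averages to $\delta s(1-s)$. The claim about regret follows from continuity of $R_2$. ∎

**Proof of Proposition 5.5.**

*Upper bound.* The bound $\delta/4$ follows from Proposition 3.3 and Theorem 5.4. For the other bound, put $Z_\pi(q)=(1-\tau(q)/\tau_1)\,p_\pi(q)\in[0,\delta]$. By (1),

$$J(\pi)=\mathbb E_q\mu_\pi/\tau_1+\mathbb E_qZ_\pi-\mathbb E_q\rho^+/\tau_1.$$

The first term is known, and the last does not depend on $\pi$. Audit $m$ independent random prompts, and let $\hat Z_\pi$ be the sample mean of $Z_\pi$. Return the base policy that maximizes $\mathbb E_q\mu_\pi/\tau_1+\hat Z_\pi$.

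Some base policy attains OPT, and its estimation error has mean zero. So the expected regret is at most

$$\mathbb E\max_\pi\bigl(\hat Z_\pi-\mathbb E_qZ_\pi\bigr)\le\delta\sqrt{\frac{\ln N}{2m}}.$$

The last step is the maximal inequality for $N$ sub-Gaussian variables. By Hoeffding's lemma, their variance proxy is $\delta^2/(4m)$.

*Lower bound.* Let $d=\lfloor\log_2N\rfloor$ and $\Delta=\frac13\min\{1,\sqrt{d/m}\}$. Use the two prompt types from the proof of Theorem 4.3, with $p_0=0$. The prompts are the equally likely triples $(j,i,\sigma)\in[d]\times[n]\times\{\pm1\}$. The base policy $v\in\{\pm1\}^d$ uses the high pool exactly when $\sigma=v_j$.

Draw $v^*$ uniformly. Given $v^*$, draw independent signs $X_{ji}$ with mean $\Delta v_j^*$. Make $(j,i,\sigma)$ weak exactly when $\sigma=X_{ji}$. Exactly half the prompts are weak, so the learner's initial information does not depend on these draws.

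Write $\bar X_j=\frac1n\sum_iX_{ji}$. A mixture whose mean sign vector is $u\in[-1,1]^d$ has accuracy

$$\frac{1+h}4+\frac\delta{4d}\sum_ju_j\bar X_j.$$

Condition on the event $\mathcal E$ from Step 2 of that proof. Compare the output $u$ with the base policy $v^*$, and use $\mathbb E|\bar X_j-\Delta v_j^*|\le n^{-1/2}$. The expected regret is at least

$$\frac{\delta\Delta}4\Bigl(1-\frac1d\sum_j\mathbb E[u_jv_j^*]\Bigr)-\frac\delta{2\sqrt n}.$$

By the simulation in Step 2, an audit amounts to reading one $X_{ji}$. Given the past, a new sign carries at most

$$\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac{1+\Delta}2)\,\|\,\mathrm{Ber}(\tfrac12)\bigr)\le\Delta^2$$

nats of information about $v^*$. The chain rule and the independence of the coordinates of $v^*$ give $\sum_j\mathrm I(v_j^*;u)\le m\Delta^2$.

Pinsker's inequality gives $\mathbb E[u_jv_j^*]\le\sqrt{2\,\mathrm I(v_j^*;u)}$. By Cauchy–Schwarz,

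$$\frac1d\sum_j\mathbb E[u_jv_j^*]\le\sqrt{\frac{2m\Delta^2}d}\le\frac{\sqrt2}3<\frac12.$$

Taking $n$ and then $\Lambda$ large makes the unconditional expected regret at least $\delta\Delta/8$. Some fixed instance attains at least this average, which is the claimed bound. ∎
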